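# Least-Squares ReLU Neural Network Method with Random Line Quadrature for First-Order Problems with Discontinuous Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network of fixed size resolves a jump only by letting its weights grow without bound. For such networks, a least-squares functional evaluated by a pointwise quadrature rule does not control the error. This paper shows that the defect disappears when the residual is integrated along random straight lines. The discrete functional contains no step size and no penalty, and both its value and its gradient are unbiased. For a three-layer network with $N$ parameters, one line costs $O(N\log N)$ operations.

For advection-reaction equations and Friedrichs systems in $\mathbb R^d$, we prove that with $M$ lines the squared $L^2$ error of every network with clipped output is bounded by a multiple of its discrete functional plus $dN/M$, up to depth and logarithmic factors. The weights are arbitrary, and the solution need only be bounded. For a single network, $N$ is replaced by the logarithm of the number of linear pieces. The ratio $N/M$ is optimal, and a Besicovitch construction shows that this logarithm is necessary.

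## 1. Introduction

The least-squares neural network (LSNN) method of Cai, Chen and Liu [6] minimizes the residual of an advection-reaction equation over ReLU networks. Its appeal is that a few neurons can form an arbitrarily thin layer along an unknown interface (see also [7]). When all integrals are exact, the method satisfies Céa's lemma. The computable version in [6] uses a midpoint rule and a difference quotient with a hand-tuned step. Its error estimate contains quadrature terms that are not estimated, and a robust replacement for the tuned step is left open there.

These terms are a real obstacle. A network can hide a steep layer between the nodes, so the discrete problem has spurious minimizers [11, 18, 23]. Moreover, a pointwise rule does not see the motion of the breaking hyperplanes, so its gradient converges to the wrong limit [3].

The published estimates known to us control quadrature through bounds on weights or derivatives, compactness, or regularization [10, 11, 15, 21, 25]. All of these restrict the steep layers for which the method was designed. Adaptive rules are developed in [2, 19] and exact integration in [3]. However, one hidden layer of width $n$ can already create on the order of $n^d$ linear regions. The recent convergence rates for shocks in [8] assume exact integrals.

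The purpose of this paper is to show that exact integration is needed in only one dimension. We integrate the unmodified squared residual along $M$ random chords of the domain, and call the result $\mathcal L_M$. Let $\mathcal L$ be the exact functional. Consider networks with $L$ layers and $N$ parameters whose output is clipped to an a priori bound on the solution $u$. Our main result, Theorem 4.5, states that with high probability
$$
\|u-v\|^2\le C\Big(\mathcal L_M(v)+\frac{dNLH^2}{M}\Big)\quad\text{for all networks } v,
$$
where $H=O(L\log(NM))$. Since $\mathbb E\mathcal L_M=\mathcal L$, discrete minimizers inherit the $L^2$ bound given by Céa's lemma, up to the last term. The discrete functional is also a reliable a posteriori estimator for the output of any optimizer. Neither the width of a layer nor any smoothness of $u$ enters the estimate.

The proof is geometric. Sampling controls the residual outside a small set of exceptional lines. We show that the points lying on many exceptional lines can be removed by a cutoff function of small *total variation*. This is what a first-order energy estimate for bounded functions can tolerate. Sampling at points gives only an exceptional set of small *volume*, and such a set can contain a whole hypersurface.

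Several ingredients are classical. Random chords come from integral geometry [24]. The use of lower tails alone follows the small-ball method [17], and the counting argument follows [4, 13]. Lemma 4.3 combines the smoothing property of the X-ray transform [22] with a logarithmic splitting as in [5]. It is related to the Kakeya and Favard length estimates of [9, 20]. The cutoff argument is that of removable singularities [14].

The paper is organized as follows. Section 2 states the assumptions. Section 3 describes the method, its cost and its gradient. The error estimates are proved in Section 4 and the lower bounds in Section 5.

Throughout, $\|\cdot\|$ and $\|\cdot\|_{\partial\Omega}$ are the $L^2$ norms on $\Omega$ and $\partial\Omega$, and $|\cdot|$ is the Euclidean or Frobenius norm.

## 2. Problem Formulation

Let $\Omega=(0,1)^d$ with $d\ge2$ and outward normal $\mathbf n$, and let $U=[-1,1]^m$. We seek $u:\Omega\to U$ solving a first-order problem with interior and boundary residuals
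$$
r(v)=\sum_{j=1}^dA_j(x,v)\,\partial_jv+a_0(x,v),\qquad b(v)=B(x)v-g_0(x).
$$
The least-squares functional is
$$
\mathcal L(v)=\|r(v)\|^2+\|b(v)\|_{\partial\Omega}^2 .
$$
We make two assumptions, with constants $\lambda,C_0\ge1$.

**(A1)** At most $\lambda$ hyperplanes divide $\Omega$ into open cells $D$ such that $(A_1,\dots,A_d,a_0)$ is $\lambda$-Lipschitz on each $D\times U$. The functions $B$ and $g_0$ are Borel, and $|Bw-g_0|\le C_0$ for $w\in U$.

**(A2)** For all Lipschitz functions $v:\bar\Omega\to U$ and $\zeta:\bar\Omega\to[0,1]$,
$$
\int_\Omega\zeta|u-v|^2\le C_0\Big(\int_\Omega\zeta|u-v|\,|r(v)|+\|b(v)\|^2_{\partial\Omega}+\int_\Omega|\nabla\zeta|\Big). \tag{2.1}
$$

By approximation, (2.1) extends to $\zeta\in W^{1,1}(\Omega)$ with values in $[0,1]$. It is the usual energy inequality with a cutoff inserted, and it holds for semilinear Friedrichs systems [12].

**Lemma 2.1.** *Let $A_j=A_j(x)$ be symmetric, and let $a_0$ be defined on $\Omega\times\mathbb R^m$. Let $0\le\psi\le C_1$ be a weight such that the matrices $S_j=\psi A_j$ are Lipschitz on each cell and the distribution $S_0=\sum_j\partial_jS_j$ is a bounded function. Assume that for all $w,w'\in\mathbb R^m$ and $\xi\in\mathbb R^d$, with $e=w-w'$,*
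$$
2\psi\,\big(a_0(x,w)-a_0(x,w')\big)\cdot e-S_0e\cdot e\ge|e|^2,\qquad \Big|\sum_j\xi_jS_je\cdot e\Big|\le C_1|\xi||e|^2
$$
*in $\Omega$, and that $\sum_j\mathbf n_jS_je\cdot e\ge-C_1|Be|^2$ on $\partial\Omega$. Let $u:\Omega\to U$ be a strong solution, meaning that there are Lipschitz functions $u_k\to u$ in $L^2$ with $\mathcal L(u_k)\to0$. Then (2.1) holds with constant $4mC_1$.*

*Proof.* For $e=v-u_k$, the symmetry of $S_j$ gives
$$
2\psi\,e\cdot\big(r(v)-r(u_k)\big)\ge\sum_j\partial_j(S_je\cdot e)+|e|^2 .
$$
Multiplying by $\zeta$ and integrating by parts, we obtain
$$
\int\zeta|e|^2\le C_1\Big(2\int\zeta|e|\,|r(v)-r(u_k)|+\|b(v)-b(u_k)\|_{\partial\Omega}^2+\int|\nabla\zeta||e|^2\Big). \tag{2.2}
$$
Now let $k\to\infty$ and use $|u-v|^2\le4m$. ∎

A strong solution may be discontinuous. The hypothesis says only that least-squares minimization over Lipschitz functions is able to converge to $u$.

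The main example is the advection-reaction problem
$$
\nabla\cdot(\beta u)+\gamma u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma_-=\{x\in\partial\Omega:\beta\cdot\mathbf n<0\}. \tag{2.3}
$$
Here $r(v)=\beta\cdot\nabla v+(\gamma+\nabla\cdot\beta)v-f$. The boundary residual is $b(v)=|\beta\cdot\mathbf n|^{1/2}(v-g)$ on $\Gamma_-$ and zero elsewhere. Thus $\mathcal L$ is the functional of [6]. The weight in Lemma 2.1 can be chosen as follows.

- If $\gamma+\frac12\nabla\cdot\beta\ge\gamma_0>0$, take $\psi=1/(2\gamma_0)$.
- If $\gamma=\nabla\cdot\beta=0$ and $\beta\cdot\xi\ge1$ for a fixed vector $\xi$, take $\psi=\max_{y\in\bar\Omega}\xi\cdot(y-x)$.
- If $\gamma=0$ and $\beta=(-x_2,x_1)$, take $\psi=\arctan(x_1/x_2)$.

These cases cover the operators of all test problems in [6], including the one with discontinuous velocity.

**Remark 2.2.** Consider the model problem
$$
\partial_du=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\{x_d=0\}, \tag{2.4}
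$$
whose solution is zero. The scheme of [6] uses the centroids of a uniform mesh of size $h$ and a backward difference with step $\rho<h$. Let $v(x_d)$ be a two-neuron ramp that rises from $0$ to $1$ inside $(h/2,\,3h/2-\rho)$. Its discrete functional is zero, whereas $\|u-v\|^2\ge1-3h/2$. Refining the mesh therefore never removes the spurious minimizers. This is the mechanism described in [11, 23].

## 3. LSNN Method with Line Quadrature

Let $\sigma(t)=\max\{0,t\}$. Fix an $L$-layer architecture with widths $n_0=d,n_1,\dots,n_L=m$ and parameters
$$
\theta\in\mathbb R^N,\qquad N=\sum_{l=1}^Ln_l(n_{l-1}+1).
$$
Apply the clipping function $T(t)=\sigma(t+1)-\sigma(t-1)-1$ to each output, and denote the set of resulting functions by $\mathcal M=\{v_\theta:\theta\in\mathbb R^N\}$. The gradient $\nabla v_\theta$ is defined at every point by the chain rule with $\sigma'(0)=0$. It agrees with the weak gradient almost everywhere. Set
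$$
K=(2m+1)\prod_{l=1}^{L-1}(n_l+1).
$$

Write a line as $\ell=\{z+t\omega:t\in\mathbb R\}$, with $\omega\in S^{d-1}$ and $z\in\omega^\perp$. Let $d\mu=d\omega\,dz$, where $d\omega$ is the uniform probability measure on the sphere. By Fubini's theorem,
$$
\int\Big(\int_{\ell\cap\Omega}\phi\,dt\Big)d\mu(\ell)=\int_\Omega\phi\,dx . \tag{3.1}
$$
The lines meeting $\Omega$ have total measure $\Lambda=\int\sum_j|\omega_j|\,d\omega\in[1,\sqrt d]$.

Let $M\ge2$. Independently for $i=1,\dots,M$, choose $y_i$ uniformly on $\partial\Omega$, and then choose an inward direction $\omega_i$ with density proportional to $|\omega\cdot\mathbf n(y_i)|$. Let $\ell_i$ be the resulting line. Since $dz=|\omega\cdot\mathbf n|\,dy$, its law is $\mu/\Lambda$ on the lines meeting $\Omega$. Define
$$
\mathcal L_M(v)=\frac\Lambda M\sum_{i=1}^M\int_{\ell_i\cap\Omega}|r(v)|^2\,dt+\frac{2d}M\sum_{i=1}^M|b(v)(y_i)|^2 . \tag{3.2}
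$$
The discrete method is to minimize $\mathcal L_M$ over $\mathcal M$. The lines are unrelated to the characteristics of the equation.

**Lemma 3.1.** *On any line, $v\in\mathcal M$ has at most $K$ affine pieces, and $\int_\Omega|\nabla v|\le2mdK$. If $L\le3$ and $d,m$ are fixed, all pieces on a line and their gradients can be computed in $O(N\log N)$ operations.*

*Proof.* A layer of $n$ neurons divides each existing interval into at most $n+1$ intervals, and clipping is a layer of $2m$ neurons. Each component of $v$ varies by at most $2$ on each piece. Integration over lines parallel to the axes gives the bound on $\nabla v$.

Let $L=3$. Sort the zeros of the first layer and sweep along the line, storing the current affine function of each second-layer neuron. Each zero requires $O(n_2)$ updates. On each of the $n_1+1$ intervals, sort the zeros of the second layer and update the output in the same way. Clipping costs $O(1)$ per piece. The total is $O(n_1n_2\log N)$. The case $L=2$ is simpler. ∎

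Thus, for these networks, a line costs as much as one point evaluation up to a logarithm. If the coefficients are polynomial on each cell, Gaussian quadrature on each piece evaluates (3.2) exactly. The nodes then move with the breaking points, and this makes the gradient consistent.

**Theorem 3.2.** *Assume (A1). For every $\theta$, we have $\mathbb E\mathcal L_M(v_\theta)=\mathcal L(v_\theta)$. For almost every $\theta$ and each $k$, the derivatives below exist, the first one almost surely, and*
$$
\mathbb E\,\partial_{\theta_k}\mathcal L_M(v_\theta)=\partial_{\theta_k}\mathcal L(v_\theta).
$$

*Proof.* The first claim follows from (3.1). For the second, vary $s=\theta_k$ and fix the other parameters. For each activation pattern and each neuron, the input of that neuron has the form
$$
p(s,x)=p_0(x)+s\,p_1(x),
$$
with $p_0$ and $p_1$ affine. There are finitely many such functions. Each $p(s,0)$ is a nonzero polynomial in $\theta$, because it contains a bias as a separate term. Hence, for almost every choice of the fixed parameters, the functions $p(\cdot,0)$ have finitely many zeros. Let $I$ be a compact interval avoiding these zeros.

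For $s\in I$, the zero set of $p(s,\cdot)$ is a hyperplane or is empty. The lines in a hyperplane form a set of codimension two. Therefore almost every line $\ell$ lies in none of these zero sets for any $s\in I$. For such a line and $S\subset I$, put
$$
\nu_\ell(S)=\sum_p\operatorname{length}\{x\in\ell\cap\Omega:\ p(s,x)=0\text{ for some }s\in S\}.
$$
Except at one point of $\ell$ at most, the condition means that $p_1\ne0$ and $-p_0/p_1\in S$. Where defined, this quotient is either a nonconstant fractional linear function of arclength or a constant outside $I$. Thus $\nu_\ell$ is an absolutely continuous measure whose mass is bounded independently of $\ell$.

The integrand $|r|^2$ is bounded for $s\in I$. At a point whose activation pattern does not change on $[s,s']$, it changes by $O(s'-s)$. Hence $\int_{\ell\cap\Omega}|r|^2$ changes by at most
$$
C_I\big(s'-s+\nu_\ell([s,s'])\big).
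$$
The boundary terms are uniformly Lipschitz in $s$. So $\mathcal L_M$ is almost surely absolutely continuous on $I$, with uniformly bounded variation. By Fubini's theorem, $\mathcal L$ is a primitive of $\mathbb E\,\partial_s\mathcal L_M$ on $I$. This completes the proof. ∎

## 4. Error Estimates

In this section, we assume (A1) and (A2) and set
$$
H=\log(\lambda dKM).
$$
The letter $C$ denotes constants that depend only on $C_0$ and $m$. Note that $H\le CL\log(\lambda NM)$.

### 4.1. Complexity of the line integrals

We first replace $|r|^2$ by a piecewise constant minorant. Let $\eta=1/(dKM)$. Take a uniform grid on $\bar\Omega\times U$ whose cells have diameter at most $\eta/\lambda$. Let $\varphi_1,\dots,\varphi_{n_*}$ be affine functions of $(x,w)$ that define the grid hyperplanes, including the outer faces, and the hyperplanes in (A1). Then
$$
K_*=K(n_*+1)\quad\text{satisfies}\quad\log K_*\le CH .
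$$

On each subset of $\Omega\times U$ where all $\varphi_k$ have fixed signs in $\{-,0,+\}$, replace the coefficients by their value at one point. Denote the resulting residual by $r^\circ(v)$, and let $G=(1+|\nabla v|^2)^{1/2}$. Off the hyperplanes in (A1), we have $|r-r^\circ|\le\eta G$. Therefore the function
$$
Q_v=\big(\tfrac12|r^\circ(v)|^2-\eta^2G^2\big)_+
$$
satisfies there
$$
Q_v\le|r(v)|^2,\qquad |r(v)|\le\sqrt{2Q_v}+3\eta G. \tag{4.1}
$$
Although $G$ has no uniform pointwise bound, Lemma 3.1 gives
$$
\eta\int_\Omega G\le 3m/M. \tag{4.2}
$$
Define $F_v(\ell)=\int_{\ell\cap\Omega}Q_v\,dt$.

For a family of sets, let $\Pi(k)$ be the largest number of subsets that it cuts out of $k$ points. We use Warren's bound [26] in the following form [13]: $s$ polynomials of degree at most $D$ in $n$ variables take at most $(8eDs)^n$ sign vectors in $\{-,0,+\}^s$.

**Lemma 4.1.**

(i) *Let $v\in\mathcal M$ and $\tau\ge0$ vary. Each of the families $\{\ell:F_v(\ell)>\tau\}$ and $\{y\in\partial\Omega:|b(v)(y)|^2>\tau\}$ satisfies $\log\Pi(2M)\le CNLH$.*

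(ii) *Fix $v$, $\tau$ and $\omega$. On every straight line in $\omega^\perp$, the set of $z$ with $F_v(\omega,z)>\tau$ is, up to finitely many points, a union of at most $K_*^3+1$ intervals.*

*Proof.* Call the inputs of the hidden and clipping neurons, together with the functions $\varphi_k(x,v(x))$, *switches*. They form $L+1$ layers. When the signs in the earlier layers are fixed, a switch is affine in $x$ and is a polynomial of degree at most $L$ in $\theta$.

(i) Fix $2M$ lines. We refine a partition of the space $\mathbb R^{N+1}$ of pairs $(\theta,\tau)$, one layer at a time. After step $l$, the following will hold on each class. Every chord is divided into open intervals whose endpoints are fixed quotients of polynomials of degree at most $L$, with nonvanishing denominators. On each interval, the signs of the first $l$ layers are fixed. Initially there is one class, and one interval per chord.

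On one of these intervals, a switch of the next layer is $p(\theta)t+q(\theta)$. For an endpoint $p_*/q_*$, the signs of $q_*$ and $pp_*+qq_*$ determine the sign of the switch there. The two endpoint signs decide whether $-q/p$ is a new breaking point. The signs of the slopes $p$, and of $pq'-p'q$ for pairs of switches, decide the order of the new points. So the next step is achieved by fixing the signs of at most $CMK_*^2$ polynomials of degree at most $2L$.

After $L+1$ steps, each chord has at most $K_*$ intervals. On each of them, $\frac12|r^\circ|^2-\eta^2G^2$ is independent of $t$ and is a polynomial of degree at most $2L$ in $\theta$. One more step fixes the signs of these polynomials. Then $F_v(\ell)-\tau$ is a rational function. Multiplying it by the squares of all denominators gives a polynomial of degree at most $CLK_*$ with the same sign. A final step fixes these signs.

Each of the $L+3$ steps splits a class into at most $(CLMK_*^2)^{N+1}$ classes. This proves the bound for lines. For boundary points, fix the signs of the switches layer by layer, and then the signs of $|Bv-g_0|^2-\tau$.

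(ii) The lines in question sweep out a plane, with coordinate $t$ along them and coordinate $s$ across them. A layer of $n$ switches divides a convex polygon into at most $(n+1)^2$ convex polygons. Hence $Q_v1_\Omega$ is constant on each of at most $K_*^2$ open convex polygons, each with at most $K_*$ sides. These polygons cover the plane apart from their boundaries. Between consecutive $s$-coordinates of vertices, the chord length of each bounded polygon is affine in $s$. The same is then true of $F_v$, and the claim follows. ∎

### 4.2. Sampling

Let $P$ be a probability measure, and let $P_M$ be the empirical measure of $M$ independent samples. Let $F\ge0$ be a finite measurable function. We call the sample *$\alpha$-faithful* to $F$ if, for all $\tau\ge0$,
$$
P(F>\tau)>\alpha\quad\Longrightarrow\quad P(F>\tau)\le4P_M(F>\tau).
$$
In that case, put $\tau_*=\inf\{\tau\ge0:P(F>\tau)\le\alpha\}$. Integration over $0<\tau<\tau_*$ gives
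$$
P(F>\tau_*)\le\alpha,\qquad\int_{\{F\le\tau_*\}}F\,dP\le4\int F\,dP_M . \tag{4.3}
$$

**Lemma 4.2.** *Let $0<p\le1/2$. Each of the following statements holds with probability at least $1-p$.*

(i) *The sample is $\alpha$-faithful to a given $F$, where $\alpha=\frac8M\log\frac2p$.*

(ii) *The sample is $\alpha$-faithful to every $F$ in a measurably parametrized family, where $\alpha=\frac8M\log\frac{4\Pi(2M)}p$ and $\Pi$ refers to the sets $\{F>\tau\}$.*

*Proof.* (i) Represent $F$ in law as a nonincreasing function of a variable $Y$ that is uniform on $(0,1)$. It suffices that $P_M(Y<2^k\alpha)\ge2^{k-1}\alpha$ for all $k\ge0$ with $2^k\alpha\le1$. By Chernoff's bound, this fails with probability at most $\sum_k\exp(-2^kM\alpha/8)\le p$.

(ii) The relative deviation inequality of Vapnik and Chervonenkis [1] states that
$$
P(S)-P_M(S)\le\epsilon\sqrt{P(S)}
$$
for all sets $S$ of a family, except with probability $4\Pi(2M)e^{-M\epsilon^2/4}$. It implies $P(S)\le2P_M(S)+\epsilon^2$. Take $\epsilon^2=\alpha/2$. ∎

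### 4.3. Removal of the exceptional lines

Estimate (4.3) gives no information on the lines with $F>\tau_*$. The next lemma shows that these lines cannot hide a set of large perimeter. It is the main step of the analysis.

**Lemma 4.3.** *Let $\mathcal B$ be a Borel set of lines meeting $\Omega$, with $\mu(\mathcal B)\le\epsilon\le1/4$. Assume that, for each $\omega$, its section in $\omega^\perp$ meets every straight line in at most $\kappa$ intervals, up to finitely many points. Let $W(x)$ be the fraction of directions in which the line through $x$ belongs to $\mathcal B$. Then there is $\zeta\in W^{1,1}(\Omega)$, with $0\le\zeta\le1$, that vanishes almost everywhere on $\{W\ge1/2\}$ and satisfies*
$$
\int_\Omega(1-\zeta)+\int_\Omega|\nabla\zeta|\le C\sqrt d\;\epsilon\log(d\kappa/\epsilon). \tag{4.4}
$$

*Proof.* Let $\chi_\omega$ be the indicator of the section, and let $\pi_\omega$ be the orthogonal projection onto $\omega^\perp$. Put $D_0=\{|\xi|<1\}$ and $D_j=\{2^{j-1}\le|\xi|<2^j\}$ for $j\ge1$. Let $\chi_{\omega,j}$ be the part of $\chi_\omega$ with frequencies in $D_j$, and define
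$$
W_j(x)=\int\chi_{\omega,j}(\pi_\omega x)\,d\omega,\qquad\epsilon_j=\int\|\chi_{\omega,j}\|_{L^2(\omega^\perp)}^2\,d\omega .
$$
Plancherel's theorem gives $\sum_j\epsilon_j\le\epsilon$. Averaging over $\omega$ is bounded from $L^2(\mu)$ to $L^2(\Omega)$, so $W=\sum_jW_j$ in $L^2(\Omega)$. Fourier inversion gives $|\chi_{\omega,0}|\le\|\chi_\omega\|_{L^1}$, and hence
$$
|W_0|\le\epsilon\le1/4. \tag{4.5}
$$

*Step 1: one frequency band.* By polar coordinates and rotation invariance,
$$
\int\!\!\int_{\omega^\perp}\Phi(\xi)\,d\xi\,d\omega=c_d\int_{\mathbb R^d}\frac{\Phi(\xi)}{|\xi|}\,d\xi,\qquad c_d=\frac{|S^{d-2}|}{|S^{d-1}|}\le\sqrt d .
$$
Let $\phi$ be a Schwartz function. The Fourier transform of its integral along $\omega$ is the restriction of $\hat\phi$ to $\omega^\perp$. For $j\ge1$, the Cauchy–Schwarz inequality therefore gives
$$
\Big|\int_{\mathbb R^d}W_j\bar\phi\Big|^2\le\frac{\epsilon_j}{(2\pi)^{d-1}}\int\!\!\int_{\omega^\perp\cap D_j}|\hat\phi|^2\le4\pi c_d\,2^{-j}\epsilon_j\,\frac1{(2\pi)^d}\int_{D_j}|\hat\phi|^2 .
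$$
Thus $W_j$ has its spectrum in $\bar D_j$, and $\|W_j\|^2_{L^2(\mathbb R^d)}\le C\sqrt d\,2^{-j}\epsilon_j$. Since $\|\nabla W_j\|_{L^2}\le2^j\|W_j\|_{L^2}$, it follows that
$$
\|W_j^2\|_{W^{1,1}(\mathbb R^d)}\le C\sqrt d\,\epsilon_j\qquad(j\ge1). \tag{4.6}
$$

*Step 2: high frequencies.* Let $e_1,\dots,e_{d-1}$ be an orthonormal basis of $\omega^\perp$. The projection of the unit cube onto $\{\omega,e_i\}^\perp$ is generated by $d$ segments of length at most one. Its volume is therefore at most $\binom d2$. The assumption on intervals gives
$$
\|\chi_\omega(\cdot+2^{-j}e_i)-\chi_\omega\|^2_{L^2(\omega^\perp)}\le d^2\kappa\,2^{-j}.
$$
For $j\ge1$ and $\xi\in D_j\cap\omega^\perp$, we have $\sum_i|\exp(\mathrm i2^{-j}\xi\cdot e_i)-1|^2\ge1/8$. By Plancherel's theorem, $\epsilon_j\le8d^3\kappa2^{-j}$. With $J=\lceil\log_2(8d^3\kappa/\epsilon)\rceil$, this implies
$$
\epsilon_{J+i}\le2^{-i}\epsilon\qquad(i\ge1). \tag{4.7}
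$$

*Step 3: the cutoff.* Put $w_j=J$ for $1\le j\le J$ and $w_{J+i}=i^2$ for $i\ge1$. Then $\sum_j1/w_j<3$, and the Cauchy–Schwarz inequality gives
$$
(W-W_0)^2\le\Psi:=3\sum_{j\ge1}w_jW_j^2\quad\text{a.e. in }\Omega .
$$
By (4.6) and (4.7), $\|\Psi\|_{W^{1,1}}\le C\sqrt d\,J\epsilon$. By (4.5), $\Psi\ge1/16$ almost everywhere on $\{W\ge1/2\}$. The function $\zeta=(1-16\Psi)_+$ has the required properties. ∎

### 4.4. The main estimates

**Lemma 4.4.** *Let $v\in\mathcal M$ and $\alpha\ge1/M$. Assume that the lines $\ell_i$ are $\alpha$-faithful to $F_v$, that the points $y_i$ are $\alpha$-faithful to $|b(v)|^2$, and that no $\ell_i$ lies in a hyperplane of (A1). Then*
$$
\|u-v\|^2\le C\big(\mathcal L_M(v)+dH\alpha\big).
$$

*Proof.* Since $|u-v|^2\le4m$, we may assume that $\epsilon=\Lambda\alpha\le1/4$. Let $\mathcal B=\{F_v>\tau_*\}$, with $\tau_*$ as in (4.3). Then $\mu(\mathcal B)\le\epsilon$. Lemmas 4.1(ii) and 4.3 provide a cutoff with $\zeta\le2(1-W)$ and
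$$
\int_\Omega(1-\zeta)+\int_\Omega|\nabla\zeta|\le CdH\alpha . \tag{4.8}
$$
By Fubini's theorem, (4.3) and the first inequality in (4.1),
$$
\int_\Omega\zeta Q_v\le2\int_\Omega(1-W)Q_v=2\int_{\mathcal B^c}F_v\,d\mu\le8\mathcal L_M(v).
$$
On the boundary, (4.3) and $|b(v)|\le C_0$ give
$$
\|b(v)\|^2_{\partial\Omega}\le4\mathcal L_M(v)+2dC_0^2\alpha .
$$
Insert the second inequality of (4.1) into (2.1), and use (4.2) and the last three estimates. The result is
$$
\int_\Omega\zeta|u-v|^2\le C\Big(\int_\Omega\zeta|u-v|^2\Big)^{1/2}\mathcal L_M(v)^{1/2}+C\big(\mathcal L_M(v)+dH\alpha\big).
$$
Young's inequality absorbs the first term on the right. Finally, $\int(1-\zeta)|u-v|^2\le4m\int(1-\zeta)$, which is bounded by (4.8). ∎

**Theorem 4.5.** *Assume (A1) and (A2), and let $0<p\le1/2$. There is a constant $C$, depending only on $C_0$ and $m$, with the following properties.*

(a) *For each fixed $v\in\mathcal M$, with probability at least $1-p$,*
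$$
\|u-v\|^2\le C\Big(\mathcal L_M(v)+\frac{dH\log(1/p)}M\Big).
$$

(b) *With probability at least $1-p$, simultaneously for all $v\in\mathcal M$,*
$$
\|u-v\|^2\le C\Big(\mathcal L_M(v)+\frac{dH\,\big(NLH+\log(1/p)\big)}M\Big).
$$

(c) *Let $v_M\in\mathcal M$ depend measurably on the sample and satisfy $\mathcal L_M(v_M)\le\inf_{\mathcal M}\mathcal L_M+\vartheta$ for a tolerance $\vartheta\ge0$. Then*
$$
\mathbb E\|u-v_M\|^2\le C\Big(\inf_{v\in\mathcal M}\mathcal L(v)+\vartheta+\frac{dNLH^2}M\Big). \tag{4.9}
$$

*Proof.* Almost surely, no sample line lies in a hyperplane of (A1). Apply Lemma 4.2 with $p/2$ to the lines and to the boundary points. Its first part and Lemma 4.4 give (a). Its second part, Lemma 4.1(i) and Lemma 4.4 give (b).

For (c), use (b) with $p=1/M$, and use $\|u-v_M\|^2\le4m$ on the exceptional event. For each fixed $v\in\mathcal M$,
$$
\mathbb E\mathcal L_M(v_M)\le\mathbb E\mathcal L_M(v)+\vartheta=\mathcal L(v)+\vartheta .
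$$
Taking the infimum over $v$ completes the proof. ∎

Part (a) allows a network trained by any method to be checked on fresh lines. At fixed depth, the number of lines required depends only logarithmically on the width.

For advection-reaction problems, clipping changes the approximation term by at most a constant factor.

**Corollary 4.6.** *Let (2.3) satisfy (A1) and the hypotheses of Lemma 2.1, and scale it so that $|u|,|g|\le1/2$. Then (4.9) holds with the infimum taken over the unclipped networks of the same architecture, and with a constant depending on the data.*

*Proof.* Let $w$ be such a network. On $\{|w|<1\}$ we have $r(Tw)=r(w)$. On the complement, $\nabla(Tw)=0$ almost everywhere, so $r(Tw)$ is bounded by the data. This complement has measure at most $4\|u-w\|^2$. Also $|Tw-g|\le|w-g|$. Hence
$$
\mathcal L(Tw)\le\mathcal L(w)+C\|u-w\|^2 .
$$
Inequality (2.2) holds for every Lipschitz function. With $\zeta=1$ and $k\to\infty$, it gives $\|u-w\|^2\le C\mathcal L(w)$. ∎

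The infimum in Corollary 4.6 is the one that governs the exactly integrated method in [6]. For the piecewise constant solutions with straight or two-segment interfaces considered there, it is zero for a fixed small architecture. The root mean square error of every discrete minimizer is then $O(M^{-1/2}\log M)$.

## 5. Lower Bounds

This section uses the model problem (2.4), so the error of $v$ is $\|v\|$. The letter $c$ denotes positive constants.

### 5.1. The number of lines

No choice of lines improves the ratio $N/M$ in Theorem 4.5(b).

**Theorem 5.1.** *For any $M$ lines, any boundary nodes and any $n\ge1$, there is a three-layer network with $O(dn)$ parameters such that $\mathcal L_M(v)=0$ and $\|v\|^2\ge c\min\{1,n/M\}$.*

*Proof.* Choose $t\in(1/4,1/2)$ so that no line lies in the hyperplane $\{x_d=t\}$. The lines meet this hyperplane in at most $M$ points. The first coordinates of these points divide $(0,1)$ into at most $M+1$ intervals. The $n$ longest, or all of them if there are fewer, have total length at least $\min\{1,n/(M+1)\}$.

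Let $\phi$ be the sum of the hat functions of height one on the middle halves of these intervals. Put
$$
v(x)=\min\{\phi(x_1),\ \sigma(x_d-t)/\epsilon\}.
$$
Since $\min\{a,a'\}=\sigma(a)-\sigma(a-a')$ for $a\ge0$, this is a network with hidden widths $3n+1$ and $2$. It takes values in $[0,1]$ and vanishes on the inflow boundary. The derivative $\partial_dv$ is nonzero only where $\phi>0$ and $t<x_d<t+\epsilon$. By compactness, no line meets this part of $\Omega$ when $\epsilon$ is small. Finally, $v=\phi$ for $x_d\ge t+\epsilon$, which gives the lower bound. ∎

As $\epsilon\to0$, we have $\|\partial_dv\|\to\infty$. The $L^2$ norm in Theorem 4.5 therefore cannot be replaced by the graph norm.

### 5.2. The logarithm and the set of directions

The next construction is a Venetian blind in the sense of Besicovitch. It is dual to the digit construction of Kakeya sets in [16].

**Theorem 5.2.** *Let $d=2$, and let $n$ be sufficiently large.*

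(a) *For each $M$, there is a network of bounded width and depth $O(n)$ such that $\|v\|^2\ge c\min\{1,n/M\}$, while $\mathcal L_M(v)=0$ with probability at least $1/2$.*

(b) *Suppose instead that the lines have uniformly distributed offsets and directions in a fixed finite set that excludes the vertical. Then there is a network of bounded width and depth $O(n)$ with $\|v\|^2\ge c$ whose discrete functional vanishes with probability at least $1-CM2^{-n}$. Here the constants depend on the set of directions.*

*Proof.* Let $a_1,\dots,a_R$ be real numbers with $\sum_i|a_i|2^{-i}\le A$, where $A\ge1$. For $s\in[0,1)$ with binary digits $e_i$, put
$$
Y(s)=\sum_{i=1}^Ra_ie_i2^{-i}.
$$
The closure $E$ of the graph of $Y$ consists of $2^R$ horizontal segments.

*The network.* Let $\phi$ be the sum of the unit hat functions on the middle halves of the $2^R$ dyadic intervals. It equals $\sigma(2\Theta-1)$, where $\Theta$ is the $(R+1)$-fold composition of the unit hat function on $[0,1]$. On the support of $\phi$, the digits are given exactly by the recursion
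$$
s_0=s,\qquad e_i=S(s_{i-1}),\qquad s_i=2s_{i-1}-e_i,
$$
where $S$ is a ramp from $0$ to $1$ of width $2^{-R-2}$ centered at $1/2$. Hence, for $0<\delta\le1/(4A)$ and $0<\epsilon\le1/8$,
$$
v(x)=\min\Big\{\phi(x_1/\delta),\ \epsilon^{-1}\sigma\big(x_2-\tfrac12-\delta Y(x_1/\delta)\big)\Big\}
$$
is a network of bounded width and depth $O(R)$. The values of $Y$ off the support of $\phi$ do not affect it.

This network vanishes on $\{x_2=0\}$ and satisfies $\|v\|^2\ge\delta/48$. Its residual is supported within distance $\epsilon$ of the compact set $E_\delta=(0,\frac12)+\delta E$. As $\epsilon\to0$, the probability that a line meets this neighborhood decreases to the probability that it meets $E_\delta$.

Let $I(a)$ be the measure of the set of intercepts of the lines of slope $a$ that meet $E$. These intercepts are
$$
\sum_{i=1}^R(a_i-a)e_i2^{-i}-as',\qquad e_i\in\{0,1\},\quad 0\le s'\le2^{-R}. \tag{5.1}
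$$

*Proof of (b).* Let the $a_i$ run $n$ times through the given slopes, and take $\delta=1/(4A)$. For each given slope $a$, at least $n$ terms of the sum in (5.1) vanish. The sum therefore takes at most $2^{R-n}$ values, and $I(a)\le|a|2^{-n}$. A union bound over the lines proves (b).

*Proof of (a).* Fixing the first $j$ digits in (5.1) gives
$$
I(a)\le\sum_{i>j}|a_i-a|2^{j-i}+|a|2^{j-R}. \tag{5.2}
$$
Start from $a_1=0$ and take steps of size $|a_{i+1}-a_i|=(1+|a_i|)^{3/2}/n$. Move upward until $a_i>n$, and then downward until $a_i<-n$. Repeat the last value $n$ more times.

For large $n$, each step multiplies $1+|a_i|$ by a factor between $0.9$ and $1.1$. We may thus take $A=2$. Each nonzero step changes the bounded function $\int_0^a(1+|t|)^{-3/2}dt$ by at least $1/(2n)$, so $R=O(n)$.

For $|a|\le n$, choose $j\le R-n$ such that $a$ lies between $a_j$ and $a_{j+1}$. For $i>j$,
$$
|a_i-a|\le C(i-j)\,1.2^{\,i-j}(1+|a|)^{3/2}/n .
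$$
By (5.2), $I(a)\le C(1+|a|)^{3/2}/n$. For $|a|>n$, we use $I(a)\le2+|a|$. The lines meeting $E_\delta$ therefore have $\mu$-measure
$$
\frac\delta\pi\int_{\mathbb R}\frac{I(a)}{(1+a^2)^{3/2}}\,da\le\frac{C\delta}n .
$$
Take $\delta$ to be a small multiple of $\min\{1,n/M\}$, take $\epsilon$ small, and apply a union bound. ∎

For the networks in part (a), $H=O(n+\log M)$. The remainder $H/M$ in Theorem 4.5(a) is thus sharp up to a constant when $\log M\le n\le M$. Part (b) shows why the directions must be spread over the sphere. With a fixed finite set of directions, the required number of lines can grow exponentially with the depth.

## 6. Discussions and Conclusions

We have shown that the least-squares functional of a first-order problem can be discretized without restricting the layers that a ReLU network forms. Integration along random lines preserves the functional and its gradient in expectation. It controls the $L^2$ error of every clipped network with a number of lines that, at fixed depth, is nearly linear in the number of parameters. The dimension enters the remainder as a linear factor, apart from logarithms and the constants of the continuous problem. Discontinuous solutions need no separate treatment.

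The results have several limits. They require an a priori bound on the solution and piecewise Lipschitz coefficients. They do not provide an algorithm that finds a global minimizer, although Theorem 4.5(b) applies to whichever network an algorithm returns. Beyond three layers, the cost of a line grows with the number of pieces on it, which can exceed $N$. Shocks of nonlinear conservation laws are not covered, because their strong residual is in general not small for continuous approximations. Finally, this study is theoretical, and the variance of the gradient in practical training remains to be examined.
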